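# Sharp Worst-Case Limits on Accelerating the Proximal Gradient Algorithm by Deterministic Summable Perturbations in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Superiorization, gradient scaling and safeguarded inertia insert summable perturbations into the proximal gradient algorithm, often in the hope of making it faster. We determine the worst-case gain for convex composite problems in an infinite-dimensional real Hilbert space. Let the step size be $1/L$ and let the initial point lie within distance $R$ of a solution. Perturbations of total length at most $B$ are chosen deterministically, with the number $n$ of iterations known and one gradient per iteration, taken at the perturbed iterate. The best guaranteed objective error is then asymptotic to $LR^2\psi(B/R)/n$ for an explicit function $\psi$ with $\psi(0)=1/4$ and $\psi(b)\sim e^{-2b^2}/(16b^2)$. Thus a fixed budget gains only a constant factor, and the least budget that gives the order $n^{-2}$ is asymptotic to $R\sqrt{(\ln n)/2}$. An explicit algorithm attains these bounds, and for smooth problems it can use nonascending perturbations only. We also show that no deterministic rule whose perturbations are always summable guarantees a fixed order better than $1/n$, even for least squares problems and with finitely many extra gradient evaluations per iteration.

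**Keywords:** superiorization; bounded perturbations; proximal scaled gradient algorithm; worst-case complexity; convex minimization problem

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Superiorization [1] starts from an algorithm whose convergence survives summable perturbations, and spends these perturbations on lowering a chosen criterion. When the criterion is the objective function itself, the purpose is speed. In this paper we ask how much speed can be obtained in this way for the problem

$$\min_{x\in H}\ \Phi(x):=f(x)+g(x). \tag{1}$$

Here $H$ is an infinite-dimensional real Hilbert space, $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and convex. The solution set $S$ is nonempty, and $\Phi^*$ denotes the minimum value.

The basic algorithm is the proximal gradient iteration

$$x_{k+1}=Tx_k,\qquad T:=\operatorname{prox}_{g/L}(I-\nabla f/L). \tag{2}$$

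If $\operatorname{dist}(x_0,S)\le R$, its worst-case error after $n$ steps is asymptotic to $LR^2/(4n)$, as shown by Drori and Teboulle [2] for $g=0$ and by Teboulle and Vaisbourd [3] in general.

Jin, Censor and Jiang [4] proved the bounded perturbation resilience of projected scaled gradient methods. Guo and Zhao [5] extended this to a multi-parameter algorithm, which with all its perturbations reads

$$x_{k+1}=t_kh(y_k)+\gamma_ky_k+\lambda_k\operatorname{prox}_{\alpha_kg}\big(y_k-\alpha_kD_k\nabla f(y_k)\big)+e_k. \tag{3}$$

In (3), $h$ is a contraction, the weights $t_k,\gamma_k,\lambda_k\ge0$ add up to one, $\alpha_k>0$, and $y_k$ is reached from $x_k$ by finitely many steering steps. They proved strong convergence under conditions that include the summability of the steering steps, of the errors $e_k$ and of the scaling errors $(D_k-I)\nabla f(y_k)$. They also superiorized with respect to $\Phi$ and observed a marked saving of iterations, but proved no rate. Inertial terms have likewise been introduced as summable perturbations [6], and superiorization has been compared numerically with accelerated methods [7].

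To measure the possible gain, consider

$$x_{k+1}=Ty_k,\qquad \sum_{k=0}^{n-1}\|y_k-x_k\|\le B. \tag{4}$$

Let $E_n(L,R,B)$ be the smallest error $\Phi(x_n)-\Phi^*$ that can be guaranteed by a deterministic choice of the points $y_k$. The choice may depend on $n$, on the gradients at the earlier points $y_i$, and on line searches (Definition 3). For $b\ge0$ put

$$s=\max\{0,\ b^2+b\sqrt{b^2+2}-1\},\qquad 
\psi(b)=\begin{cases}\dfrac{(1-b)^2}{4},&b\le\frac12,\\[2mm] \dfrac{e^{-s}}{8(s+2)},&b\ge\frac12.\end{cases} \tag{5}$$

Our main result, Theorem 3, states that, with $b=B/R$,

$$\lim_{n\to\infty}nE_n(L,R,B)=LR^2\psi(b),\qquad 
E_n(L,R,B)\asymp LR^2\left(\frac{e^{-2b^2}}{(1+b^2)\,n}+\frac1{n^2}\right). \tag{6}$$

The second relation holds with absolute constants for all $n$ and $B$. It describes the whole passage from the rate of (2) to the optimal first-order rate [8,9].

The lower bound with the factor $\psi$ extends to (3) when $h(x)=h(0)+\rho x$ and gradients are taken only at points that the iteration visits (Theorem 1). The upper bound is attained by an explicit algorithm (Theorem 2). Theorem 4 drops both the prescribed budget and the restriction on where gradients are taken, and shows that summability alone still excludes every fixed order better than $1/n$.

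Several earlier results are close to these. Chambolle and Dossal [10] bounded $\sum_k k\|x_k-x_{k-1}\|^2$ for a variant of FISTA. By the Cauchy–Schwarz inequality, a budget of order $R\sqrt{\ln n}$ therefore suffices for the rate $n^{-2}$. We know of no earlier lower bound on this budget, and of no earlier determination of the gain from a finite one. Square roots of logarithms also occur in the path length bounds of Gupta, Balakrishnan and Ramdas [11] for gradient descent on quadratics. Acceleration by long steps [12], whose limits for predetermined schedules were found in [13,14], is a different mechanism and is not subject to a budget.

Our lower bounds use the resisting oracle of Nemirovsky and Yudin [15], the smoothing of a maximum of affine functions [16,17], and chain quadratics [8]. The idea that hidden orthogonal directions force long travel goes back to convex body chasing [18]. Our algorithm combines an inertial step of the kind in [19] with subgradient aggregation [20], and its analysis imitates the classical Lyapunov function of a convex gradient flow [21].

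Section 2 fixes the model and collects lemmas. Section 3 contains the theorems. Section 4 tabulates the gain, and Section 5 concludes.

## 2. Preliminaries

Fix $x_0\in H$. We write $\mathcal P(L,R)$ for the class of problems (1) with $\operatorname{dist}(x_0,S)\le R$, where $R>0$. The letter $C$ denotes absolute constants, and $a_+=\max\{a,0\}$.

**Definition 1.** Let $x_k=x_k^0,x_k^1,\dots,x_k^{I_k}=y_k$ be the steering points of iteration $k$ in (3). The *cost* of this iteration is

$$\pi_k=\sum_{i<I_k}\|x_k^{i+1}-x_k^i\|+\lambda_k\alpha_k\|(D_k-I)\nabla f(y_k)\|+\|e_k\|. \tag{7}$$

**Definition 2.** A *rule* is a deterministic procedure that chooses the steering points, the parameters, $D_k$ and $e_k$ in (3). It knows $x_0$, $L$, $g$ and $h$. It learns about $f$ through requests of two kinds: the gradient at a point, and the restriction of $f$ to a line. In each iteration it makes finitely many requests, whatever the answers are, and one of them is $\nabla f(y_k)$.

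(i) A rule is *local* if it requests gradients only at its current steering point.

(ii) A local rule is *simple* if $x_{k+1}=Ty_k$, the point $y_k$ is reached in one steering step, and $\nabla f(y_k)$ is the only gradient requested in iteration $k$.

(iii) A simple rule is *nonascending* if $\Phi(y_k)\le\Phi(x_k)$ for all $k$.

Requests for lines cover line searches and acceptance tests. In particular, the superiorized version in [5] is a local rule when its directions are computed from gradients at the steering points.

**Definition 3.** $E_n(L,R,B)$ is the infimum of $\sup_{\mathcal P(L,R)}(\Phi(x_n)-\Phi^*)$ over all simple rules that satisfy $\sum_{k<n}\pi_k\le B$ on $\mathcal P(L,R)$. The rule may depend on $n$, $R$ and $B$.

**Lemma 1.** Let $b=B/R$, let $s$ be as in (5), and put

$$c=\frac{R}{\sqrt{2s+4}},\qquad \kappa=(s+2)c-B. \tag{8}$$

If $b\le\frac12$, then $s=0$, $c=R/2$ and $\kappa=R-B$. If $b\ge\frac12$, then $B=(s+1)c$ and $\kappa=c$. In both cases $c\le\kappa\le2c$ and $R^2\psi(b)=e^{-s}\kappa^2/4$. Moreover, $\psi(b)\asymp e^{-2b^2}/(1+b^2)$, and $\psi(b)\sim e^{-2b^2}/(16b^2)$ as $b\to\infty$.

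**Proof.** For $b\ge\frac12$, the number $s$ is the nonnegative root of $(s+1)^2=b^2(2s+4)$. Also $s=2b^2+O(b^{-2})$ as $b\to\infty$. All the statements follow by substitution. ∎

From now on the proofs take $L=1$. This is achieved by dividing $f$ and $g$ by $L$ and multiplying $\alpha_k$ by $L$.

**Lemma 2.** ([8], Theorem 2.1.5; [22], Chapters 12 and 18)

(i) If $f$ is convex with 1-Lipschitz gradient, then $I-\nabla f$ is nonexpansive and
$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|^2.$$

(ii) If $F$ is convex and continuous, its Moreau envelope $x\mapsto\min_z\{F(z)+\frac12\|z-x\|^2\}$ is convex and has the 1-Lipschitz gradient $I-\operatorname{prox}_F$. It has the same minimizers and minimum value as $F$.

**Lemma 3.** Let $L=1$ and $y,p\in H$. Put
$$y^+=\operatorname{prox}_g(y-\nabla f(y)-p),\qquad \tilde w=y-p-y^+,\qquad w=\tilde w+\nabla f(y^+)-\nabla f(y).$$
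Then $w\in\partial\Phi(y^+)$, and for every $z\in H$,

$$\Phi(y)\ge\Phi(y^+)+\langle w,y-y^+\rangle+\tfrac12\|w-\tilde w\|^2, \tag{9}$$

$$\Phi(z)\ge\Phi(y^+)+\langle\tilde w,z-y^+\rangle-\tfrac12\|y^+-y\|^2. \tag{10}$$

**Proof.** We have $\tilde w-\nabla f(y)\in\partial g(y^+)$, so $w\in\partial\Phi(y^+)$. Adding the subgradient inequality for $g$ to the left inequality of Lemma 2(i) gives (9). Convexity and the right inequality give $f(z)\ge f(y^+)+\langle\nabla f(y),z-y^+\rangle-\frac12\|y^+-y\|^2$. Adding the subgradient inequality for $g$ gives (10). ∎

**Lemma 4.** Let $L=1$, $x^*\in S$ and $y_{k+1}=Ty_k$. Let $w_{k+1}$ be the vector $w$ of Lemma 3 for $y=y_k$, $p=0$, and let $\Delta_k=\Phi(y_k)-\Phi^*$. Then $\Delta_k$ is nonincreasing, and for $N\ge1$,

$$\|y_N-x^*\|^2+2N\Delta_N+N(N-1)\|w_N\|^2\le\|y_0-x^*\|^2. \tag{11}$$

**Proof.** Here $\tilde w_{k+1}=y_k-y_{k+1}$, and $\|w_{k+1}\|\le\|\tilde w_{k+1}\|$ because $I-\nabla f$ is nonexpansive. For $k\ge1$, monotonicity of $\partial g$ gives $\langle w_k-\tilde w_{k+1},\tilde w_{k+1}\rangle\ge0$. Hence $\|w_k\|$ is nonincreasing. By (9),
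$$\Delta_k-\Delta_{k+1}\ge\tfrac12\|w_{k+1}\|^2+\tfrac12\|\tilde w_{k+1}\|^2\ge\|w_{k+1}\|^2,$$
so $\Delta_k\ge\Delta_N+(N-k)\|w_N\|^2$ for $k\le N$. By (10), $\|y_{k+1}-x^*\|^2\le\|y_k-x^*\|^2-2\Delta_{k+1}$. Summing over $k<N$ proves (11). ∎

**Lemma 5.** ([8], Section 2.1.2) For all $n\ge1$ and $R>0$, there is a convex quadratic $f^\circ$ on $\mathbb R^{2n+1}$ with 1-Lipschitz gradient and a minimizer of norm $R$, such that:

(i) if $\xi$ is supported on the first $k$ coordinates, then $\nabla f^\circ(\xi)$ is supported on the first $k+1$;

(ii) if $\xi$ is supported on the first $n$ coordinates, then $f^\circ(\xi)-\min f^\circ\ge 3R^2/(32(n+1)^2)$.

## 3. The Worst-Case Analysis and an Optimal Superiorized Version

We first prove the lower bound and then construct perturbations that match it. After combining the two, we turn to rules without a prescribed budget.

### 3.1. A Lower Bound for Algorithm (3)

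**Theorem 1.** Let $h(x)=h(0)+\rho x$ with $0\le\rho<1$. Suppose that a local rule satisfies
$$\sum_{k<n}\pi_k\le B,\qquad L\sum_{k<n}\lambda_k\alpha_k\le\Lambda$$
on $\mathcal P(L,R)$. Let $s$ be given by (5) with $b=B/R$. Then, for every integer $J\ge1$, there is a problem in $\mathcal P(L,R)$ with $g=0$ on which

$$\Phi(x_n)-\Phi^*\ge\Big(1-\frac{s^2}{J}\Big)\frac{LR^2\,\psi(B/R)}{\Lambda+1}. \tag{12}$$

One may take $\Lambda=n$ for simple rules, and $\Lambda=2n$ whenever $\alpha_k\le2/L$.

**Proof of Theorem 1.** The proof has three steps.

**Step 1.** *The function.* With $c$ and $\kappa$ from (8), put
$$q=e^{-s/J},\qquad \nu_j=\frac{\kappa\,q^j}{2(\Lambda+1)}\quad(0\le j\le J).$$
Note that $\nu_j\le c$. Let $z_0,\dots,z_J$ be orthonormal vectors, orthogonal to $x_0$ and $h(0)$, to be chosen in Step 2. Define the unit vectors
$$u_0=z_0,\qquad u_{j+1}=qu_j+\sqrt{1-q^2}\,z_{j+1}.$$
They satisfy

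$$\langle\nu_iu_i,u_j\rangle=\nu_j\qquad(i\le j). \tag{13}$$

Let
$$F_j(x)=\max\Big\{0,\ \max_{i\le j}\nu_i\big(2c-\langle u_i,x\rangle\big)\Big\},$$
and let $f$ be the Moreau envelope of $F_J$. The point
$$x^*=x_0+2c\Big(z_0+\sqrt{\tfrac{1-q}{1+q}}\,\sum_{j=1}^Jz_j\Big)$$
satisfies $\langle u_j,x^*\rangle=2c$ for all $j$. Hence $x^*\in S$ and $\Phi^*=0$. Furthermore,
$$\|x^*-x_0\|^2=4c^2\Big(1+J\tanh\frac{s}{2J}\Big)\le c^2(4+2s)=R^2.$$
So the problem belongs to $\mathcal P(L,R)$.

**Step 2.** *The answers to the rule.* We choose $z_0$ at the start and the other vectors during the run. Each new vector is also taken orthogonal to all points and lines that have appeared so far. Let $j$ be the index of the last vector chosen.

The value $f(x)$ is a fixed function of the coordinates $\langle x,z_i\rangle$. We answer a request for a line by setting the coordinates with $i>j$ equal to zero. The later choices make this answer correct.

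When the gradient is requested at the current point $x$, we first choose new vectors, increasing $j$ by one each time, until

$$j=J\qquad\text{or}\qquad\langle u_j,x\rangle+\nu_j\le c. \tag{14}$$

We then answer $x-\hat x$, where $\hat x=\operatorname{prox}_{F_j}(x)$. The vector $\hat x-x$ lies in the convex hull of $0,\nu_0u_0,\dots,\nu_ju_j$. Therefore (13) gives

$$\langle u_j,\hat x-x\rangle\le\nu_j. \tag{15}$$

This answer is clearly correct if $j=J$. If $j<J$, then $A:=\langle u_j,\hat x\rangle\le c$, and $\hat x$ is orthogonal to $z_i$ for $i>j$. For such $i$, with $p=q^{i-j}$,
$$\nu_i(2c-\langle u_i,\hat x\rangle)=\nu_j\,p\,(2c-pA)\le\nu_j(2c-A),$$
because $p\mapsto p(2c-pA)$ is nondecreasing on $[0,1]$. Thus $F_J(\hat x)=F_j(\hat x)$. Since $F_J\ge F_j$, it follows that $\hat x=\operatorname{prox}_{F_J}(x)$, and the answer equals $\nabla f(x)$.

At the final point $x_n$ we enforce (14) once more and keep the resulting index $j$. Any remaining vectors are then chosen in the same orthogonal way. The run is now the run of the rule on one fixed problem.

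**Step 3.** *A measure of progress.* For the current point $x$ and index $j$, define
$$P=\langle u_j,x\rangle_++\nu_j+cj(1-q).$$
Initially $P=\nu_0$. It changes in three ways.

- When $j$ increases, $A':=\langle u_j,x\rangle>c-\nu_j\ge0$ and $\langle u_{j+1},x\rangle=qA'$. So $P$ changes by $(1-q)(c-A'-\nu_j)\le0$.
- The unperturbed part of (3) moves $y_k$ to $(1-t_k(1-\rho))y_k+t_kh(0)-\lambda_k\alpha_k\nabla f(y_k)$. By (15), it increases $P$ by at most $\lambda_k\alpha_k\nu_0$.
- The steering steps, the scaling error and $e_k$ together increase $P$ by at most $\pi_k$.

At the end, therefore, $P\le(\Lambda+1)\nu_0+B=\kappa/2+B$.

Comparing $f$ with the Moreau envelope of the $j$-th affine piece gives
$$f(x_n)\ge\nu_j\big(2c-\langle u_j,x_n\rangle-\nu_j\big).$$
If $j<J$, then (14) yields $f(x_n)\ge\nu_jc\ge\nu_J\kappa/2$. If $j=J$, we use $J(1-q)\ge s-s^2/(2J)$ and $c\le\kappa$ to get
$$f(x_n)\ge\nu_J\big(2c+cJ(1-q)-P\big)\ge\nu_J\Big(\frac\kappa2-\frac{cs^2}{2J}\Big)\ge\frac{\nu_J\kappa}{2}\Big(1-\frac{s^2}J\Big).$$
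By Lemma 1, $\nu_J\kappa/2=R^2\psi(b)/(\Lambda+1)$. This proves (12). ∎

**Remark 1.** Suppose that $x_0=h(0)=0$ and that all perturbations lie in the span of the gradients already received. Then the vectors $z_j$ can be fixed in advance, and the same proof works in $\mathbb R^{J+1}$. This dimension does not depend on $n$.

### 3.2. An Optimal Choice of the Perturbations

The algorithm below saves its budget for the last $\eta n$ iterations and then spends it along an averaged subgradient. It does not use $R$. We state it for $L=1$. If $\eta^4n<1$, it makes no perturbation at all.

---

**Algorithm 1: Perturbed version of (2) with budget $B$**

Given $n$, $B$ and $0<\eta\le1/20$ with $\eta^4n\ge1$, set $m=\lfloor\eta n\rfloor$ and $N=n-1-m$. Throughout, $x_{k+1}=Ty_k$.

1. Take $y_k=x_k$ for $k\le N$. Set $v_N=w_N$, with $w_N$ as in Lemma 4, and $\sigma_N=N-1$.
2. For $k=N,\dots,n-2$:
   - (a) Put $a_k=1+\sigma_k^{3/4}/\sqrt n$.
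   - (b) *Option I:* take $\beta_k=a_k-1$. *Option II (for $g=0$):* let $\beta_k$ minimize $f(x_{k+1}-\beta v_k)$ over $\beta\in[0,a_k-1]$.
   - (c) If $\sum_{i=N}^k\beta_i\|v_i\|>B$, set $K=k$ and go to line 4.
   - (d) Update
$$\begin{aligned}
y_{k+1}&=\operatorname{prox}_g(y_k-\nabla f(y_k)-\beta_kv_k),\\
w_{k+1}&=y_k-\beta_kv_k-y_{k+1}+\nabla f(y_{k+1})-\nabla f(y_k),\\
v_{k+1}&=v_k+(w_{k+1}-v_k)/a_k,\qquad \sigma_{k+1}=\sigma_k+\beta_k.
\end{aligned}$$
3. Set $K=n-1$.
4. Take $y_k=x_k$ for $K<k<n$, and return $x_n$.

---

**Theorem 2.** Algorithm 1 is a simple rule with $\sum_{k<n}\pi_k\le B$. With Option II it is nonascending. On every problem in $\mathcal P(L,R)$ to which the chosen option applies,

$$\Phi(x_n)-\Phi^*\le LR^2\max\Big\{(1+C\eta)\frac{\psi(B/R)}{n},\ \frac{C}{\eta^4n^2}\Big\}. \tag{16}$$

**Proof of Theorem 2.** Nonexpansiveness of $\operatorname{prox}_g$ gives $\|y_{k+1}-x_{k+1}\|\le\beta_k\|v_k\|$, so the budget is respected. In Option II we have $y_{k+1}=x_{k+1}-\beta_kv_k$, so $\Phi(y_{k+1})\le\Phi(x_{k+1})$. In both options,

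$$(a_k-1-\beta_k)\langle w_{k+1},v_k\rangle\le0\qquad(N\le k<K). \tag{17}$$

For Option II this is the optimality condition of the line search.

If $\eta^4n<1$, then (16) follows from (11). Assume $\eta^4n\ge1$. Fix $x^*\in S$ with $\|x_0-x^*\|\le R$, and write $d_k=\|y_k-x^*\|$ and $\Delta_k=\Phi(y_k)-\Phi^*$. Since $x_n=T^{n-K}y_K$, it suffices to bound $\Delta_K$. We may assume $\Delta_K>0$.

**Step 1.** *The parameters.* Define $a_K$ by the formula in line 2(a) also when $K=n-1$, and put
$$\tau=\sigma_N,\qquad \theta_k=\sigma_k-5a_k^2\quad(N\le k\le K).$$
The sequences $\sigma_k$ and $a_k$ are nondecreasing. We have $m\ge\eta n/2$ and $\tau\ge(1-2\eta)n\ge n^{2/3}$. By concavity, $\sigma_k^{1/4}$ grows by at most $1/(4\sqrt n)$ per step. So $\sigma_k^{1/4}\le n^{1/4}+\eta\sqrt n/4\le\frac54\eta\sqrt n$. Hence

$$\sqrt{\sigma_k}\le2\eta^2n,\qquad 2\le a_k\le\frac{2\sigma_k^{3/4}}{\sqrt n},\qquad a_k^2\le8\eta^2\sigma_k\le\frac{\sigma_k}{50}, \tag{18}$$

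and consequently

$$\theta_k\ge0.9\,\sigma_k,\qquad a_k^2\le\min\Big\{\frac{\theta_k}{24},\ \frac{5\theta_k^{3/2}}{n}\Big\}. \tag{19}$$

**Step 2.** *Estimates for one iteration.* Define affine minorants of $\Phi-\Phi^*$ by
$$\ell_N=\Delta_N+\langle w_N,\cdot-y_N\rangle,\qquad 
\ell_{k+1}=\Big(1-\frac1{a_k}\Big)\ell_k+\frac1{a_k}\big(\Delta_{k+1}+\langle w_{k+1},\cdot-y_{k+1}\rangle\big).$$
The gradient of $\ell_k$ is $v_k$. Put
$$M_k=\ell_k(y_k),\qquad \varepsilon_k=\Delta_k-M_k\ge0,\qquad G_k=\Big(\|v_k\|^2+\frac{2\varepsilon_k}{a_k^2}\Big)^{1/2},\qquad \delta_k=G_k^2-G_{k+1}^2.$$

Fix $k$ with $N\le k<K$, and drop the index from $a_k,\beta_k,v_k$. Apply Lemma 3 with $y=y_k$ and $p=\beta v$. Write $r=w-v$ and $\tilde r=\tilde w-v$, so that $y_k-y_{k+1}=(1+\beta)v+\tilde r$. Let $\bar\varepsilon=\Delta_{k+1}-\ell_k(y_{k+1})\ge0$. Then
$$M_{k+1}=\ell_k(y_{k+1})+\bar\varepsilon/a,\qquad \varepsilon_{k+1}=\bar\varepsilon-\bar\varepsilon/a.$$
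By (9),
$$\bar\varepsilon-\varepsilon_k\le-\langle r,y_k-y_{k+1}\rangle-\tfrac12\|r-\tilde r\|^2=-(1+\beta)\langle r,v\rangle-\tfrac12\|r\|^2-\tfrac12\|\tilde r\|^2.$$
We add the identity $\frac{a^2}2(\|v_{k+1}\|^2-\|v\|^2)=a\langle r,v\rangle+\frac12\|r\|^2$. Using (17) and $a_{k+1}\ge a$, we obtain

$$\frac{a^2}2\delta_k\ge(a-1-\beta)\|v\|^2+\frac12\|\tilde r\|^2+\frac{\bar\varepsilon}a. \tag{20}$$

In particular, $G_k$ is nonincreasing and $2\varepsilon_{k+1}\le2\bar\varepsilon\le a^3\delta_k$. Therefore

$$\|v_{k+1}\|^2\ge G_{k+1}^2-a_k\delta_k. \tag{21}$$

Next, $M_{k+1}=M_k-(1+\beta)\|v\|^2-\langle v,\tilde r\rangle+\bar\varepsilon/a$. Since $-\langle v,\tilde r\rangle\le\frac12\|v\|^2+\frac12\|\tilde r\|^2$, inequality (20) gives

$$M_{k+1}\le M_k-\beta_k\|v_k\|^2+\tfrac12a_k^2\delta_k. \tag{22}$$

Finally, $\ell_k(x^*)\le0$ implies $\langle v,y_{k+1}-x^*\rangle\ge\ell_k(y_{k+1})$. With (10) and $1+\beta\le a$, this yields
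$$\begin{aligned}
d_{k+1}^2&=d_k^2-2\langle\beta v+\tilde w,\,y_{k+1}-x^*\rangle-\|y_{k+1}-y_k\|^2\\
&\le d_k^2-2\beta\,\ell_k(y_{k+1})-2\Delta_{k+1}\le d_k^2-2(1+\beta)M_{k+1}.
\end{aligned}$$
As $-2M_{k+1}\le2\varepsilon_{k+1}\le a^3\delta_k$, we conclude that

$$d_{k+1}^2\le d_k^2-2\beta_kM_{k+1}+a_k^3\delta_k. \tag{23}$$

**Step 3.** *Summation.* From $\ell_k(x^*)\le0$ and the definition of $G_k$,

$$\Delta_k-\tfrac12a_k^2G_k^2\le M_k\le G_kd_k. \tag{24}$$

Thus $\Delta_K>0$ implies $G_k\ge G_K>0$. We claim that, for $N\le k\le K$,

$$R^2\ge\Big(\theta_kG_k+\frac{\Delta_k}{G_k}\Big)^2+\sum_{j=N+1}^k\theta_j^2\,(G_{j-1}^2-G_j^2). \tag{25}$$

Let $V_i=d_i^2+2\sigma_iM_i$. By (11), $V_N+\tau^2G_N^2\le R^2$. By (22), (23) and $a_i\le\sigma_i$,
$$V_{i+1}\le V_i-2\sigma_i\beta_i\|v_i\|^2+2\sigma_ia_i^2\delta_i.$$
We sum these inequalities, using (21) and $\|v_N\|=G_N$:
$$R^2\ge V_k+\tau^2G_N^2+\sum_{i=N}^{k-1}2\sigma_i\beta_iG_i^2-\sum_{j=N+1}^k4\sigma_ja_j^2\,\delta_{j-1}.$$
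Now substitute $G_i^2=G_k^2+\sum_{j=i+1}^k\delta_{j-1}$, and note that
$$\tau^2+\sum_{i=N}^{j-1}2\sigma_i\beta_i=\sigma_j^2-\sum_{i=N}^{j-1}\beta_i^2\ge\sigma_j^2-a_j\sigma_j.$$
It follows that
$$R^2\ge V_k+(\sigma_k^2-a_k\sigma_k)G_k^2+\sum_{j=N+1}^k(\sigma_j^2-5a_j^2\sigma_j)\,\delta_{j-1}.$$
The coefficient in the last sum is $\sigma_j\theta_j\ge\theta_j^2$. By (24), $d_k\ge(\Delta_k/G_k-a_k^2G_k/2)_+$, so $d_k^2\ge\Delta_k^2/G_k^2-a_k^2\Delta_k$. Using (24) again, the first two terms add up to at least
$$\frac{\Delta_k^2}{G_k^2}+(2\sigma_k-a_k^2)\Delta_k+(\sigma_k^2-2a_k^2\sigma_k)G_k^2\ge\Big(\theta_kG_k+\frac{\Delta_k}{G_k}\Big)^2.$$
This proves (25).

**Step 4.** *The case in which line 2(c) stops the loop.* Write $G=G_K$, $\Delta=\Delta_K$ and $X=\theta_KG+\Delta/G$. Define step functions on $(0,G_N]$ by
$$(\theta(\zeta),a(\zeta))=\begin{cases}(\theta_j,a_j),&G_j<\zeta\le G_{j-1},\quad N<j\le K,\\ (\theta_K,a_K),&0<\zeta\le G.\end{cases}$$
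Then (25) reads
$$R^2\ge X^2+\int_G^{G_N}2\zeta\theta^2\,d\zeta.$$
The stopping test and summation by parts give
$$\begin{aligned}
B&<\sum_{k=N}^K\beta_kG_k=(\sigma_K+\beta_K-\tau)G+\sum_{j=N+1}^K(\sigma_j-\tau)(G_{j-1}-G_j)\\
&\le(\theta_K-\tau)G+\int_G^{G_N}(\theta-\tau)\,d\zeta+6\int_0^{G_N}a^2\,d\zeta.
\end{aligned}$$
Take $c$ from (8). Completing squares, we get $R^2-4cB\ge I_1+I_2$, where
$$I_1=-4c^2+4c\Big(\frac\Delta G+\tau G\Big)+\int_G^{G_N}\Big(4c\tau-\frac{2c^2}\zeta\Big)d\zeta,$$
$$I_2=(X-2c)^2+\int_G^{G_N}2\zeta\Big(\theta-\frac c\zeta\Big)^2d\zeta-24c\int_0^{G_N}a^2\,d\zeta.$$

Put $U=2\sqrt{\tau\Delta}/c$. Let $\varphi(U)=\ln U$ for $U\le1$ and $\varphi(U)=U-1$ for $U\ge1$. We show that

$$I_1\ge4c^2\varphi(U). \tag{26}$$

Let $p=2\tau G/c$. The integrand in $I_1$ is negative exactly when $\zeta<c/(2\tau)$. If $p\ge1$, the integral is nonnegative, so
$$I_1\ge2c^2(U^2/p+p-2)\ge4c^2(U-1)\ge4c^2\varphi(U).$$
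If $p<1$, the integral is at least its value over $[G,c/(2\tau)]$, which is $2c^2(1-p+\ln p)$. Hence
$$I_1\ge2c^2(U^2/p-1+\ln p).$$
On $(0,1]$ the right side is smallest at $p=\min\{U^2,1\}$. There it equals $4c^2\ln U$ if $U\le1$, and $2c^2(U^2-1)\ge4c^2(U-1)$ if $U\ge1$. This proves (26).

To estimate $I_2$ we use (19). If $\zeta>G$ and $\zeta\theta(\zeta)>4c$, then
$$2\zeta(\theta-c/\zeta)^2\ge c\theta\ge24ca^2.$$
If $G\theta_K>4c$, then
$$(X-2c)^2\ge(G\theta_K)^2/4\ge cG\theta_K\ge24c\int_0^Ga^2\,d\zeta.$$
At every $\zeta$ not covered by these two cases, $\theta(\zeta)\le\min\{4c/\zeta,\ 4\eta^4n^2\}$, by (18). Therefore
$$I_2\ge-\frac{120c}{n}\int_0^\infty\min\{4c/\zeta,\ 4\eta^4n^2\}^{3/2}\,d\zeta=-2880\,\eta^2c^2.$$

Combining the two estimates gives
$$\varphi(U)\le\frac{R^2-4cB}{4c^2}+720\eta^2=\varphi(U_0)+720\eta^2.$$
By Lemma 1, here $U_0=2(1-b)$ if $b\le\frac12$, and $U_0=e^{-s/2}$ if $b\ge\frac12$. In both cases $c^2U_0^2/4=R^2\psi(b)$. Since $\varphi'(t)\ge1/t$ for all $t>0$, we have $U\le U_0e^{720\eta^2}$. Thus
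$$\Delta_K=\frac{c^2U^2}{4\tau}\le\frac{e^{1440\eta^2}}{1-2\eta}\cdot\frac{R^2\psi(b)}n\le(1+C\eta)\frac{R^2\psi(b)}n.$$

**Step 5.** *The case in which all $m$ passes of the loop are completed.* By (25),

$$\Delta_k\le\frac{R^2}{4\theta_k},\qquad G_k\le\frac R{\theta_k},\qquad \Delta_k\le RG_k. \tag{27}$$

Call pass $k$ *long* if $\beta_k\ge(a_k-1)/2$, and *short* otherwise. In Option I every pass is long.

Since $\sigma_{k+1}\le2\sigma_k$, a long pass increases $\sigma_k^{1/4}$ by at least $1/(16\sqrt n)$. If at least $m/2$ passes are long, then $\sigma_K\ge\eta^4n^2/C$. So $\Delta_K\le CR^2/(\eta^4n^2)$ by (19) and (27).

Suppose instead that at least $m/2$ passes are short. Put $G_{N-1}=G_N$ and $Z_k=(R/G_k)^{3/4}$. For a short pass, (20) gives $\|v_k\|^2\le2a_k\delta_k$. With (21), this yields
$$G_{k+1}^2\le G_k^2\le2a_k(G_{k-1}^2-G_{k+1}^2).$$
By (18), (19) and (27), we also have $a_k\le3Z_k/\sqrt n$. Hence
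$$Z_{k+1}-Z_{k-1}\ge Z_{k+1}\Big(1-\big(1+\tfrac1{2a_k}\big)^{-3/8}\Big)\ge\frac{Z_k}{8a_k}\ge\frac{\sqrt n}{24}.$$
The sequence $Z_k$ is nondecreasing, so summing over the short passes gives $Z_K\ge m\sqrt n/96$. Therefore
$$\Delta_K\le RG_K=R^2Z_K^{-4/3}\le\frac{CR^2}{\eta^4n^2}.$$
This completes the proof. ∎

### 3.3. The Exact Gain

**Theorem 3.** Let $b=B/R$ and $E_n=E_n(L,R,B)$.

(i) For fixed $L$, $R$ and $B$, we have $nE_n\to LR^2\psi(b)$. More generally, if $B$ depends on $n$ and $n\psi(b)\to\infty$, then $E_n\sim LR^2\psi(b)/n$.

(ii) The second relation in (6) holds for all $n\ge1$ and $B\ge0$, with absolute constants.

(iii) Let $1<p\le2$, and fix $L$ and $R$. Then $E_n(L,R,B_n)=O(n^{-p})$ if and only if
$$2(B_n/R)^2\ge(p-1)\ln n-\ln\ln n-O(1).$$

The same statements hold if Definition 3 is restricted to problems with $g=0$ and to nonascending rules.

**Proof of Theorem 3.** Theorem 1 with $\Lambda=n$ and $J\to\infty$ gives $E_n\ge LR^2\psi(b)/(n+1)$.

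We also have $E_n\ge3LR^2/(32(n+1)^2)$. To see this, take $f(x)=f^\circ(\langle x,z_1\rangle,\dots,\langle x,z_{2n+1}\rangle)$ with $f^\circ$ from Lemma 5. Choose the orthonormal vectors and answer requests for lines as in Step 2 of Theorem 1. The vector $z_{k+1}$ is chosen when $\nabla f(y_k)$ is requested, and the last $n+1$ vectors are chosen after $x_n$ is known. Lemma 5(i) makes the answers consistent, and Lemma 5(ii) applies to $x_n$.

If $n\psi(b)\to\infty$, the first term in (16) eventually dominates for each fixed $\eta$. Letting $\eta\to0$ proves (i). Taking $\eta=1/20$ and using Lemma 1 proves (ii).

By (ii), the order $n^{-p}$ is attained exactly when $b_n=B_n/R$ satisfies
$$2b_n^2+\ln(1+b_n^2)\ge(p-1)\ln n-O(1).$$
As a function of $2b_n^2$, the left side has slope between $1$ and $3/2$. It equals $(p-1)\ln n+O(1)$ at $2b_n^2=(p-1)\ln n-\ln\ln n$. This proves (iii).

The last assertion holds because both lower bounds use $g=0$ and Option II is nonascending. ∎

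### 3.4. Summable Perturbations without a Budget

Theorem 1 needs locality. A rule that may take gradients anywhere can run an accelerated method on the side and move to its output in one step. This works for one prescribed $n$. The next theorem shows that it cannot work for all $n$ at once, even if the total cost may depend on the problem.

**Theorem 4.** Let $h(x)=h(0)+\rho x$ with $0\le\rho<1$, and let $\omega_n\to\infty$. Consider any rule for (3), local or not, with $\alpha_k\le2/L$. There is a problem with $g=0$ and $f(x)=\frac12\|Ax-d\|^2$, where $A:H\to\ell^2$ is linear, $\|A\|^2\le L$ and $d$ is in the range of $A$, on which
$$\sum_{k=0}^\infty\pi_k=\infty\qquad\text{or}\qquad\limsup_{n\to\infty}\ n\,\omega_n\big(\Phi(x_n)-\Phi^*\big)=\infty.$$

**Proof of Theorem 4.** The proof has two steps.

**Step 1.** *The function.* We construct
$$f(x)=\frac12\sum_{j\ge1}\mu_j\big(\xi_j(x)-\xi_{j-1}(x)\big)^2,\qquad \xi_0=1,\quad \xi_j(x)=\frac{\langle x,z_j\rangle}{c_j},$$
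with orthonormal $z_j$ and positive $c_j,\mu_j$. Put $p_1=z_1/c_1$ and $p_j=z_j/c_j-z_{j-1}/c_{j-1}$ for $j\ge2$, and let $\chi_j=\mu_j\|p_j\|^2$. With $\mu_0=\chi_0=1$, we always require

$$\mu_j\le\mu_{j-1}/2,\qquad \chi_j\le\chi_{j-1}/2. \tag{28}$$

The terms are appended during the run. Each new $z_j$ is orthogonal to $h(0)$ and to all points and lines that have appeared so far.

After each request, and before answering it, we append a term with $c_j=2^{-j}$ and with $\mu_j$ small enough for (28). We answer according to the first $j$ terms. At the requested point or line, $\xi_l=0$ for all $l\ge j$. So all later terms vanish there together with their gradients, and the answer is correct for $f$.

We also append special terms. Let $n_0=0$. For $i\ge1$, once $x_{n_{i-1}}$ is known, we append a term, with index $j=j(i)$, for which $c_j=1/i$. We then choose $n_i>n_{i-1}$ and set
$$\mu_j=\frac1{i^3\|p_j\|^2n_i}.$$
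Here $n_i$ is taken so large that (28) holds and $\omega_{n_i}\ge i^4\|p_j\|^2$.

The resulting $f$ has the stated form, and its Hessian $Q$ satisfies $\|Q\|\le\sum_{j\ge1}\chi_j\le1$. Since $\sum c_j^2<\infty$, the point $x^*=\sum c_jz_j$ exists, and $f(x^*)=0$.

**Step 2.** *The error.* Suppose $\sum\pi_k<\infty$. The maps $I-\alpha_k\nabla f$ are nonexpansive and fix $x^*$. Hence
$$\|x_{k+1}-x^*\|\le\max\Big\{\|x_k-x^*\|,\ \frac{\|h(x^*)-x^*\|}{1-\rho}\Big\}+\pi_k,$$
and $W:=\sup_k\|y_k-x^*\|$ is finite.

Let $j=j(i)$. Only the terms $j$ and $j+1$ involve $z_j$, so
$$|\langle\nabla f(y_k),z_j\rangle|\le W\|Qz_j\|\le2W\chi_j=\frac{2W}{i^3n_i}.$$
Let $B_i=\sum_{n_{i-1}\le k<n_i}\pi_k$. Since $z_j$ is orthogonal to $x_{n_{i-1}}$ and $h(0)$, iteration (3) gives
$$|\langle x_{n_i},z_j\rangle|\le B_i+4W/i^3.$$
As $\sum B_i<\infty$, we have $B_i\le1/(4i)$ for infinitely many $i$. For all large such $i$, $\xi_j(x_{n_i})\le\frac12$. The Cauchy–Schwarz inequality and (28) then give
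$$\frac14\le\big(1-\xi_j(x_{n_i})\big)^2\le2f(x_{n_i})\sum_{l=1}^j\frac1{\mu_l}\le\frac{4f(x_{n_i})}{\mu_j}.$$
Thus $n_i\omega_{n_i}f(x_{n_i})\ge i/16$ for infinitely many $i$. ∎

## 4. Numerical Values

By Theorem 3(i), optimal perturbations divide the worst-case error of (2) by a factor that tends to $1/(4\psi(B/R))$. Table 1 evaluates this factor from (5).

**Table 1.** Limiting worst-case gain for a budget $B$.

| $B/R$ | 0 | 0.1 | 0.25 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|
| Gain | 1 | 1.23 | 1.78 | 4 | 42.2 | 975 | $5.3\times10^4$ |

Up to $B=R/2$, the budget acts exactly like a reduction of the initial distance from $R$ to $R-B$. Beyond that point, the worst problems force the iterates to keep turning into new directions. The gain is then large but finite. Substantial savings such as those reported in [5] are therefore compatible with an unchanged worst-case order.

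## 5. Conclusions

For the proximal gradient algorithm with step $1/L$ in an infinite-dimensional Hilbert space, we have determined the worst-case value of a perturbation budget for deterministic simple rules with a known horizon. The answer is asymptotically exact for each fixed budget and is sharp up to absolute constants for all budgets. For smooth problems it is attained by nonascending perturbations, so it also gives the exact worst-case gain of superiorization with respect to the objective. Summable steering steps, scaling errors and outer errors can improve the constant in the rate $1/n$, but cannot guarantee a better order.

Two questions are left open. We have not treated randomized rules. We also do not know whether nonascending perturbations attain the same bounds when $g\ne0$.
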